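# Tracking Before Detection: Sharp Pixel Budgets for Long Smooth Edges in Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract** Sublinear edge detectors first find an edge in a narrow strip and then track it. We ask how much is gained by tracking candidates that have not yet been detected or, more generally, by letting past pixel values decide which pixel is read next. We consider an $n\times n$ image with standard Gaussian noise and a smooth step edge that crosses it from left to right, with constant intensities over $\omega\ge2$ pixels on each side. For a budget of $nL$ pixels, where $L\to\infty$ is polynomially smaller than the scale at which the edge departs from its Taylor polynomial, the minimal detectable contrast is asymptotically $2\sqrt{\ln D/(\omega L)}$. Here $D$ is, up to a constant, the number of candidate curves through one pixel of a strip of width $L$. Any sampling pattern fixed in advance pays at least $\ln(nD)$ in place of $\ln D$. Thus adaptivity removes the cost of the unknown position of the edge, but none of the cost of its unknown shape. We also determine the optimal power below this threshold and the optimal exponent of the miss probability above it.

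**Keywords** Curved edge detection · Sublinear algorithm · Adaptive sampling · Minimax lower bounds

## 1 Introduction

When only a small part of an image can be processed, an edge detector must decide where to look. Horev et al. [9] studied this problem for long straight edges and proposed reading a few strips of whole columns. Wang, Trouvé, Amit and Nadler [14] extended the approach to smooth curved edges. Their algorithm tests a set of polynomial candidate curves inside a strip, and then tracks the significant ones beyond it. With a strip of $n^\kappa$ columns, $\kappa<5/8$, it detects edges of signal-to-noise ratio (SNR) $O(n^{-\kappa/2}\sqrt{\ln n})$ in sublinear time. They list lower bounds under computational constraints among the open problems.

In this scheme, tracking only extends what has already been detected. Yet following one candidate is far cheaper than widening the whole strip. This suggests the question studied here: *can tracking help to detect, and is there a cleverer way to choose the pixels?* The argument for strips in [14] counts the sampled pixels in each row. It concerns patterns fixed in advance and does not answer this question.

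Earlier work on adaptive sampling points in two directions. If coordinates can be measured repeatedly with fresh noise, adaptivity essentially removes the logarithmic price of multiple testing [6, 8, 13]. For planted dense subgraphs, where each entry is observed only once, adaptivity gains at most a constant factor [10, 12]. When the whole image is read, detection thresholds are governed by the size of the search space [1, 2, 11]. We are not aware of a sharp adaptive bound for edges, even straight ones.

We give such a bound. Suppose that the edge spans the image, has $r+1$ bounded derivatives, and has constant intensities over $\omega\ge2$ pixels on each side. For $\mathrm{SNR}=\mu=n^{-\kappa/2}$ with $0<\kappa<r/(r+1)$, the number of pixels needed for reliable detection is asymptotically

$$\frac{4}{\omega}\,\bigl(H(\kappa)-1\bigr)\,\frac{n\ln n}{\mu^2},\qquad H(\kappa)=\sum_{k=0}^r\bigl(1-k(1-\kappa)\bigr)_+ . \tag{1}$$

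Without adaptivity, the factor $H(\kappa)-1$ must be replaced by at least $H(\kappa)$. The function $H$ equals $1+\kappa$ on $[0,\frac12]$ and, for $r\ge2$, equals $3\kappa$ on $[\frac12,\frac23]$. It is the growth exponent of the search space of [14], which thus turns out to govern every algorithm. For $\kappa\le 2/3$, tracking before detection saves asymptotically at least half of the pixels. Our results also cover slowly growing strips, for which the gain can be unbounded.

The reason for (1) is simple. A strip of width $L$ holds about $nD$ candidates, of which about $D$ pass through each pixel. A pixel can be skipped once all the candidates through it have been discarded. So the strip must thin out the candidates by a factor $D$, rather than $nD$, and tracking can do the rest. The main difficulty is to show that nothing better is possible. We prove that until this thinning has occurred, no algorithm can steer its reads toward the edge, even by a factor $1+\epsilon$.

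Section 2 formulates the problem and Sect. 3 states the main results. The algorithm is described in Sect. 4 and the lower bounds in Sect. 5. We close with a discussion in Sect. 6. All proofs appear in the Appendix.

## 2 Problem Setup

We observe
$$U(x,y)=u(x,y)+\xi(x,y),\qquad 1\le x,y\le n,$$
where $x$ is the column, $y$ is the row, and the $\xi(x,y)$ are independent $N(0,1)$ variables. Contrast and SNR therefore coincide. A pixel read twice returns the same value.

*Edges* Fix integers $r\ge1$ and $\omega\ge2$, and a vector $\boldsymbol b\in(0,\infty)^{r+1}$. As in [14], let $\mathcal R$ be the set of $(r+1)$-times differentiable curves $g$ on $[0,n]$ with
$$\|g^{(k)}\|_\infty/k!\le b_kn^{1-k},\qquad k=1,\dots,r+1 .$$
To avoid the border, we also require $\omega\le g\le n-\omega$. The *tube* $S(g)$ is the union of
$$S^+(g)=\{(x,y):0<y-\lfloor g(x)\rfloor\le\omega\},\qquad S^-(g)=\{(x,y):-\omega<y-\lfloor g(x)\rfloor\le0\}.$$

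**Definition 1** The image $u$ has an edge of contrast $\mu$ along $g\in\mathcal R$ if it is constant on each of $S^+(g)$ and $S^-(g)$, and the two values differ by $\mu$.

Nothing is assumed outside the tube. This expresses the premise behind the edge masks of [14], that other edges may lie as close as $\omega$ pixels. If the two regions were known to be large, comparing their averages would be much cheaper, but that is a different problem.

*Algorithms* An algorithm with budget $nL$ reads at most $nL$ distinct pixels, and then either raises an alarm or does not. It may use a random seed and the values read so far to choose the next pixel. It is *non-adaptive* if its choices depend on the seed only. Its *false alarm probability* is the largest probability of an alarm on a constant image. Its *miss probability* is the largest probability of no alarm on an image with an edge of contrast at least $\mu$. We denote by $\beta_n(\mu)$ the infimum of the miss probability over all algorithms with budget $nL$ and false alarm probability at most $\alpha$.

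Throughout, the integer $L$ and the level $\alpha$ depend on $n$ and satisfy, for some fixed $\kappa_0$ and $A$,
$$L\to\infty,\qquad L\le n^{\kappa_0}\ \text{ with }\ \kappa_0<\frac r{r+1},\qquad n^{-A}\le\alpha\to0. \tag{2}$$
The bound on $L$ ensures that an edge is close to its Taylor polynomial across the strip. Our key quantity is
$$D=\prod_{k=1}^r\Bigl(1\vee\frac{L^k}{n^{k-1}}\Bigr). \tag{3}$$
Note that $L\le D\le L^r$, and that $D=L$ when $L\le\sqrt n$.

*Notations* We write $z_1\vee z_2=\max(z_1,z_2)$ and $z_+=z\vee0$. Distances between pixels are in the maximum norm. Limits are as $n\to\infty$. Constants denoted by $C$, or hidden in $O(\cdot)$, may depend on all fixed parameters, but not on $n$, $L$ or the algorithm.

## 3 The Minimal Detectable SNR

Our main result describes the best possible performance on both sides of the threshold.

**Theorem 1** *Assume (2), fix $t>0$, and let*
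$$\mu^2=\frac{4t\ln D}{\omega L}. \tag{4}$$

*(i) If $t\le1$, then $\beta_n(\mu)\to1-t$.*

*(ii) If $t>1$, then $\beta_n(\mu)=D^{-E(t)+o(1)}$, where*
$$E(t)=\min\Bigl\{(\sqrt t-1)^2,\ \Bigl(1-\frac1\omega\Bigr)t\Bigr\}.$$

The minimal detectable SNR is thus $2\sqrt{\ln D/(\omega L)}$. Taking $L=n^{\kappa+o(1)}$ gives (1). For $L\le\sqrt n$ the threshold is $2\sqrt{\ln L/(\omega L)}$, which does not depend on the size of the image. Below the threshold, the optimal power is asymptotically proportional to the budget. Within the range (2), the false alarm level plays no role.

The second term of $E(t)$ is due to pixelization. It matters only far above the threshold, for example for $t>29$ when $\omega=3$.

The next theorem shows what is lost without adaptivity.

**Theorem 2** *Let $L$ satisfy (2), fix $t>0$, and let $\mu^2=4t\ln(nD)/(\omega L)$. Every sequence of non-adaptive algorithms with budget $nL$ and vanishing false alarm probability has miss probability at least $(1-t)_+-o(1)$. If $D\ge n^{1/(\omega-1)}$, this bound is attained.*

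Hence adaptivity lowers the squared detectable SNR by a factor of at least $(1-o(1))\ln(nD)/\ln D$. This factor is unbounded when $L=n^{o(1)}$.

## 4 Tracking Before Detection

Our algorithm keeps the two steps of [14], but lowers the threshold in the strip so that many false candidates pass. Discarding hypotheses in stages is an old idea, used for trajectories in [3] and for sparse signals in [8]. The issue here is to do it without losing a constant factor.

### 4.1 Search Spaces and Edge Responses

Fix $\epsilon\in(0,1/12)$ and let $M=\lceil(r+1)/\epsilon\rceil$. Following [14], the search space $\mathcal S_m$ of width $m$ consists of the polynomials
$$h(x)=\frac1M\sum_{k=0}^ra_k\Bigl(\frac xm\Bigr)^k,\qquad a_k\in\mathbb Z,\quad 0\le a_0\le Mn,\quad |a_k|\le\frac{Mb_km^k}{n^{k-1}}+\frac12\ \ (k\ge1).$$
If $m=O(L)$, then $|\mathcal S_m|=O(nD)$.

For $g\in\mathcal R$, let $P_mg\in\mathcal S_m$ have coefficients $a_k=\lfloor Mg^{(k)}(0)m^k/k!+\frac12\rfloor$. By Taylor's theorem, if $m=o(n^{r/(r+1)})$ and $n$ is large, then
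$$\sup_{[0,m]}|P_mg-g|\le\frac{r+1}{2M}+\frac{b_{r+1}m^{r+1}}{n^r}\le\epsilon. \tag{5}$$

*Masks* A close approximation of $g$ need not give the correct value of $\lfloor g(x)\rfloor$. We therefore use only pixels whose side of the edge is certain. Given a candidate $h$ and a set $I$ of consecutive columns, let $\tilde h$ be a fixed function with $|\tilde h-h|\le\epsilon$ on $I$. The choice $\tilde h=h$ suffices for everything except the runtime.

Call a column $x$ *ambiguous* if $\tilde h(x)$ is within $2\epsilon$ of an integer $y_0$. In such a column, the mask $\psi$ is $+1$ on rows $y_0+1,\dots,y_0+\omega-1$ and $-1$ on rows $y_0-\omega+1,\dots,y_0-1$. In the other columns of $I$, it is $\pm1$ on $S^\pm(\tilde h)$. It vanishes elsewhere. The *edge response* is
$$R_I(h)=\langle U,\psi\rangle/\|\psi\|_2,$$
and is set to zero if the mask leaves the image. Otherwise it is Gaussian with unit variance, and is centered when $u$ is constant.

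**Lemma 1** *Suppose that $u$ has an edge of contrast at least $\mu$ along $g$, and that $|h-g|\le\epsilon$ on $I$. If $I$ has $\ell$ columns, of which $\ell'$ are ambiguous, then*
$$|\mathbb ER_I(h)|\ge\mu\sqrt{(\omega\ell-\ell')/2}.$$

Call $h\in\mathcal S_m$ *resonant* if $h(x)$ is within $3\epsilon$ of an integer for more than $12\epsilon m$ of the columns $1,\dots,m$. A non-resonant candidate has at most $12\epsilon m$ ambiguous columns. Resonant candidates may lose a constant fraction of their signal, but there are few of them.

**Lemma 2** *The space $\mathcal S_m$ contains $O(n)$ resonant candidates.*

### 4.2 The Algorithm

Let $\mu$ be given by (4). Choose $c>0$ and $\gamma\in(0,1]$ with
$$ct>1,\qquad c\gamma<1. \tag{6}$$
The strip has $m=\lfloor cL\rfloor$ columns and covers a fraction $\gamma$ of the rows. The threshold in the strip is
$$\tau_0(h)=\begin{cases}\sqrt{2\epsilon\ln D}&\text{if $h$ is resonant,}\\ \sqrt{2(1+\epsilon)\ln D}&\text{otherwise.}\end{cases}$$

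Tracking uses intervals of growing length. Put $K=\lceil16ct\rceil$, $m_j=K^jm$ and, for $j\ge1$, $\tau_j=\sqrt{K^j\ln D/8}$. Let $j^*$ be the least $j\ge1$ with $K^j\ln D\ge\ln^2n$. Then $w:=m_{j^*}=O(L\ln^2n)$, so (5) applies at every width $m_j\le w$.

For $h\in\mathcal S_m$ with coefficients $a_k$, the set of *extensions* $\mathcal N_j(h)$ consists of the elements of $\mathcal S_{m_j}$ whose coefficients satisfy $a_0'=a_0$ and $|a_k'-K^{jk}a_k|\le K^{jk}$ for $k\ge1$. Each rounding moves a coefficient by at most $1/2$, so
$$P_{m_j}g\in\mathcal N_j(P_mg),\qquad|\mathcal N_j(h)|\le3^rK^{jr^2}. \tag{7}$$

> **Algorithm 1** Tracking Before Detection
>
> **Step 0:** Draw uniformly a cyclic interval $\mathcal Y$ of $\lceil\gamma n\rceil$ rows.
>
> **Step 1:** For each $h\in\mathcal S_m$ with $\lfloor h(0)\rfloor\in\mathcal Y$, compute its response on columns $1,\dots,m$. Retain $h$ if the absolute response exceeds $\tau_0(h)$.
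>
> **Step 2:** For each retained $h$ and $j=1,\dots,j^*$, compute the responses of $\mathcal N_j(h)$ on columns $m_{j-1}+1,\dots,m_j$. Discard $h$ at the first round in which none exceeds $\tau_j$ in absolute value.
>
> **Output:** Raise an alarm if some candidate passes all rounds. Also stop and raise an alarm if the budget is about to be exceeded.

**Proposition 1** *Assume (2), (4) and (6), and let $\eta>0$. If $\epsilon$ is small enough, then for large $n$ Algorithm 1 has false alarm probability at most $\alpha$ and miss probability at most $1-\gamma+D^{-E(ct)+\eta}$.*

### 4.3 Sublinear Complexity

The responses can be computed by the halving recursion of Brandt and Dym [4]. Its use for polynomial curves was suggested in [14, Sect. 7]. We record that it is accurate enough to preserve the sharp constant.

**Proposition 2** *For a suitable choice of the functions $\tilde h$, Algorithm 1 takes at most $nD(\ln n)^{O(1)}$ operations on any image.*

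The runtime is therefore sublinear whenever $\kappa_0<2/3$. For $L\le\sqrt n$, it is within logarithmic factors of the number of pixels read.

## 5 Lower Bounds

We draw the edge at random and bound the number of reads that land in its tube, as is done for planted subgraphs in [10, 12]. We also truncate likelihood ratios, in the manner of [5]. What gives the sharp constant is a bound on high moments of the posterior mass of the curves through a given pixel.

### 5.1 A Random Edge

Fix $\epsilon\in(0,1/4)$, and let $d$ be the largest $k\le r$ with $L^k\ge n^{k-1}$. Let $\pi$ be the law of
$$G(x)=n\sum_{k=0}^dc_k(x/n)^k.$$
The coefficients are independent, with $c_0$ uniform on $[\epsilon,1-\epsilon]$ and the others uniform on $[-\epsilon_1,\epsilon_1]$. The constant $\epsilon_1$ is small enough that $G\in\mathcal R$ and $|G'|\le1$ for large $n$. Put
$$\theta=\frac{2\omega}{(1-2\epsilon)n},\qquad s=\frac L{\ln^6L}.$$

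**Lemma 3** *There is $q=(\ln L)^{C}/D$ such that the following hold for large $n$, for every $g$ in the support of $\pi$ and every pixel $p$.*

*(a) $\pi(p\in S(G))\le\theta$.*

*(b) If $p\in S(g)$, $d=1$ and $\rho\ge4\omega$, then the probability that $p\in S(G)$ and $S(G)\cap S(g)$ contains a pixel at distance more than $\rho$ from $p$ is at most $C\theta/\rho$.*

*(c) If $p\in S(g)$, then $\pi\bigl(p\in S(G),\ |S(G)\cap S(g)|>s\bigr)\le\theta q$.*

*(d) $\pi(|S(G)\cap S(g)|>s)\le q$.*

Let $v_g$ equal $\pm1$ on $S^\pm(g)$ and $0$ elsewhere, and let $\lambda=\mu/2$. The image $\lambda v_g$ has an edge of contrast $\mu$. We write $\mathbb P_g$ for the law under this image, $\mathbb P_0$ for the law under $u=0$, and $\bar{\mathbb P}$ for the joint law when $G\sim\pi$.

### 5.2 Counting Hits

Let $\mu$ be given by (4). We may assume that the algorithm reads exactly $T=nL$ distinct pixels $p_1,\dots,p_T$, with values $Y_1,\dots,Y_T$. Let $\mathcal F_i$ be generated by the seed and $Y_1,\dots,Y_i$, so that $p_{i+1}$ is $\mathcal F_i$-measurable. The number of *hits* and the likelihood ratio after $i$ reads are
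$$N_i(g)=\sum_{l\le i}1_{p_l\in S(g)},\qquad\Lambda_i(g)=\exp\Bigl(\lambda\sum_{l\le i}v_g(p_l)Y_l-\frac{\lambda^2}2N_i(g)\Bigr).$$
Set
$$\bar N=\lceil2(1-3\epsilon)\omega L/t\rceil,\qquad B=D^{1-2\epsilon}.$$
Let $\zeta(g)$ be the first $i$ with $N_i(g)\ge\bar N$ or $\Lambda_i(g)>B$, and $\zeta(g)=\infty$ if there is none. Define
$$W_i(g)=\Lambda_i(g)1_{\zeta(g)>i}\le B .$$
For every $\Omega\in\mathcal F_i$,
$$\mathbb P_g(\Omega,\ \zeta(g)>i)=\mathbb E_0[1_\Omega W_i(g)]. \tag{8}$$

The next lemma holds for any rule of choosing the pixels.

**Lemma 4** *Let $\sigma\le\sigma'\le T$ be stopping times, $\nu$ a finite measure on curves, and $\sim$ a symmetric measurable relation with $\nu\{g':g'\sim g\}\le q'$ for $\nu$-almost every $g$. Suppose that whenever $g\not\sim g'$, at most $s'$ of the reads $p_i$ with $\sigma<i\le\sigma'$ lie in $S(g)\cap S(g')$. Then $Z_i=\int W_i\,d\nu$ satisfies, for all integers $k\ge1$,*
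$$\mathbb E_0[Z_{\sigma'}^k\mid\mathcal F_\sigma]\le e^{\lambda^2s'k^2/2}\,(Z_\sigma+kq'B)^k .$$

We apply it to
$$Z_i(p)=\frac1\theta\int1_{p\in S(g)}W_i(g)\,d\pi(g).$$
This quantity measures how promising the pixel $p$ looks after $i$ reads. It starts at $Z_0(p)\le1$ and never exceeds $B$. The following lemma, which is the core of the argument, says that the algorithm cannot find promising pixels.

**Lemma 5** *Uniformly over all algorithms, $\ \sum_{i=1}^T\mathbb E_0Z_{i-1}(p_i)\le(1+\epsilon+o(1))\,T$.*

**Proposition 3** *Assume (2) and (4) with $t<1$. Uniformly over algorithms with budget $nL$ and false alarm probability at most $\alpha$,*
$$\bar{\mathbb P}\Bigl(\text{no alarm},\ N_T(G)\le\frac{2\omega L}t\Bigr)\ge1-\frac{(1+\epsilon)\,t}{(1-2\epsilon)(1-3\epsilon)}-o(1).$$

This gives the lower bound in Theorem 1(i). Because it also limits the number of hits, a change of measure then gives the first term of $E(t)$. The second term comes from almost horizontal edges that waver between two rows.

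## 6 Discussion and Future Work

We have determined, to first order, how many pixels must be read to detect a long smooth edge. A single strip followed by tracking is asymptotically optimal among all adaptive strategies, provided that the threshold in the strip is set by the number of candidates through a pixel rather than by their total number.

Our results are asymptotic, and we have not tested the algorithm on real images. They concern edges that are graphs spanning the whole image. For shorter edges of arbitrary orientation, the placement of the strips becomes a geometric problem of its own. We also leave open the exact non-adaptive threshold when $D<n^{1/(\omega-1)}$, where resonant curves may dominate. Finally, our lower bounds count pixels. For $L\gg\sqrt n$ the algorithm performs many more operations than it reads pixels, and they do not show that this is necessary.

## Appendix: Proofs

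Throughout, $n$ is large. For a standard normal $X$ and $z\ge0$ we use the bound $\mathbb P(|X|>z)\le e^{-z^2/2}$.

**Proof of Lemma 1** We have $|\tilde h-g|\le2\epsilon$ on $I$. In a column that is not ambiguous, this gives $\lfloor g(x)\rfloor=\lfloor\tilde h(x)\rfloor$. In an ambiguous column it gives $\lfloor g(x)\rfloor\in\{y_0-1,y_0\}$. In both cases the positive entries of $\psi$ lie in $S^+(g)$ and the negative ones in $S^-(g)$. There are $\omega\ell-\ell'$ of each sign. Hence $|\langle u,\psi\rangle|\ge\mu(\omega\ell-\ell')$ and $\|\psi\|_2^2=2(\omega\ell-\ell')$. □

**Proof of Lemma 2** We use Weyl's theorem in the following form [7, Proposition 4.3]. Let $h(x)=\sum_{k=0}^r\phi_k\binom xk$ and $0<\delta<1/2$. Suppose that some Lipschitz function $F$ on $\mathbb R/\mathbb Z$ satisfies
$$\Bigl|\frac1m\sum_{x=1}^mF(h(x))-\int F\Bigr|>\delta\|F\|_{\rm Lip},$$
where $\|F\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Then there is an integer $1\le z\le C(r,\delta)$ such that $\operatorname{dist}(z\phi_k,\mathbb Z)\le C(r,\delta)m^{-k}$ for $k=1,\dots,r$.

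Let $F$ equal $1$ within $3\epsilon$ of the origin, vanish beyond $6\epsilon$, and be linear in between. Then $\int F=9\epsilon$, so a resonant $h$ satisfies the hypothesis with $\delta=\epsilon^2$.

The coefficient of $x^k$ in $h$ is $a_k/(Mm^k)$. Multiplied by $r!$, it is a fixed integer combination of $\phi_k,\dots,\phi_r$. Hence there is a fixed integer $Q\ge1$ such that
$$\operatorname{dist}\bigl(Qa_k/(Mm^k),\mathbb Z\bigr)\le Cm^{-k},\qquad k=1,\dots,r.$$
Since $a_k/(Mm^k)$ is bounded, $a_k$ lies in one of $O(1)$ fixed intervals of length $O(1)$. The coefficient $a_0$ has $O(n)$ values. □

**Proof of Proposition 1** An exhausted budget produces an alarm, so we may analyze the uninterrupted run.

*Misses.* Let $g$ be the edge and $h=P_mg$. The probability that $\lfloor h(0)\rfloor\notin\mathcal Y$ is at most $1-\gamma$. By (5) and Lemma 1, the squared mean of the response of $h$ in the strip is at least
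$$2(1-6\epsilon)(ct-o(1))\ln D\qquad\text{or}\qquad2(1-1/\omega)(ct-o(1))\ln D,$$
according as $h$ is non-resonant or resonant. So Step 1 rejects $h$ with probability at most $D^{-E_\epsilon+o(1)}$, where for small $\epsilon$
$$E_\epsilon=\min\Bigl\{\bigl(\sqrt{(1-6\epsilon)ct}-\sqrt{1+\epsilon}\bigr)^2,\ \bigl(\sqrt{(1-1/\omega)ct}-\sqrt\epsilon\bigr)^2\Bigr\}.$$
This tends to $E(ct)$ as $\epsilon\to0$.

Round $j$ uses at least $m_j/2$ columns. By Lemma 1, the response of $P_{m_j}g\in\mathcal N_j(h)$ has squared mean at least
$$\mu^2\omega m_j/8\ge K^j\ln D/2=4\tau_j^2 .$$
So $h$ is discarded in round $j$ with probability at most $e^{-\tau_j^2/2}=D^{-K^j/16}$. The sum over $j$ is at most $2D^{-ct}\le2D^{-E(ct)}$. This proves the bound on the miss probability.

*False alarms.* Let $u$ be constant, and condition on $\mathcal Y$. The probability that some candidate passes round $j^*$ is at most $|\mathcal S_w|e^{-\ln^2n/16}$, which is smaller than any power of $1/n$. It remains to control the budget.

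Each $h\in\mathcal S_{m_j}$ satisfies $|h-h(0)|\le Cm_j$ on $[0,m_j]$. Step 1 therefore reads at most $m(\gamma n+Cm)=(c\gamma+o(1))nL$ pixels. By (6), a fixed fraction of the budget remains for Step 2.

By Lemma 2, the expected number of retained candidates is
$$O(nD)\,D^{-1-\epsilon}+O(n)\,D^{-\epsilon}=O(nD^{-\epsilon}).$$
Step 1 and the rounds of Step 2 use disjoint columns, so they are independent. By (7), round $j$ reads at most $2\omega m_j3^rK^{jr^2}$ pixels per candidate. For $j\ge2$, a retained candidate reaches it with probability at most $3^rK^{(j-1)r^2}D^{-K^{j-1}/16}$. Summing over $j$, a retained candidate costs $O(m)$ reads on average. Step 2 thus reads $O(nLD^{-\epsilon})=o(nL)$ pixels on average, even counted with multiplicity.

All the pixels used for $h$ lie in the first $w$ columns, at fewer than $C_1w$ rows from $h(0)$, for some constant $C_1$. Group the candidates by the value $l$ of $\lfloor h(0)/(C_1w)\rfloor$, and let $X_l$ be the number of distinct pixels that Step 2 uses for group $l$. There are $O(n/w)$ groups, and $X_l=O(w^2)$. Groups whose indices are congruent modulo $3$ depend on disjoint rows and are independent.

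By Hoeffding's inequality, applied to each of the three classes, $\sum_lX_l$ exceeds the remaining budget with probability at most
$$3\exp\bigl(-nL^2/(Cw^3)\bigr)\le3\exp\bigl(-n/(C'L\ln^6n)\bigr).$$
By (2), this too is smaller than any power of $1/n$. □

**Proof of Proposition 2** Let $M'=\lceil(r+1)(\log_2n+2)/\epsilon\rceil$. Given a polynomial and an interval of $\ell$ columns starting at $x_0$, expand the polynomial in powers of $(x-x_0)/\ell$ and round the coefficients to multiples of $1/M'$. Pass the result to the two halves of the interval and repeat. Let $\tilde h(x)$ be the value obtained at the single column $x$. Each level adds an error of at most $(r+1)/(2M')$, so $|\tilde h-h|\le\epsilon$.

To each pair of an interval and a rounded polynomial, attach the quantities $\langle U,\psi\rangle$ and $\|\psi\|_2^2$. They are the sums of those attached to its two children. We evaluate them on demand and store them, so that only pixels in the required masks are read.

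For $k\ge1$, the $k$th derivative of $h\in\mathcal S_{m_j}$ is $O(n^{1-k}+m_j^{-k})$ on $[0,m_j]$. A rounding at length $\ell'$ changes it by $O(1/(M'\ell'^k))$. On an interval of length $\ell$ it is therefore $O(n^{1-k}+\ell^{-k})$, and the number of rounded polynomials that can occur there is
$$O\Bigl(M'^{\,r+1}\,n\,\ell\prod_{k=2}^r\bigl(1\vee w^k/n^{k-1}\bigr)\Bigr).$$
The lengths of all the intervals sum to $O(w\ln n)$, and $w=O(L\ln^2n)$. So there are $nD(\ln n)^{O(1)}$ pairs in all. By (7), the number of extensions to be listed obeys the same bound. □

**Proof of Lemma 3** A pixel $(x,y)$ lies in $S(G)$ exactly when $G(x)\in[y-\omega,y+\omega)$. Conditioning on $c_1,\dots,c_d$ gives (a).

Let $P=G-g$ and let $x_p$ be the column of $p$. If the two tubes share a pixel in column $x$, then $|P(x)|<2\omega$. Let $P_0,\dots,P_d$ be the Taylor coefficients of $P$ at any fixed point. A change of base point has unit Jacobian, so their joint density is at most $C\prod_{k=0}^dn^{k-1}$.

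For (b), since $|g'|\le1$, the second common pixel is at least $\rho-2\omega\ge\rho/2$ columns from $p$. Expanding at $x_p$ gives $|P_0|<2\omega$ and $|P_1|\le8\omega/\rho$. This has probability at most $C/(n\rho)$.

For $d=1$, part (c) follows from (b) with $\rho=s/(8\omega)$. Indeed, at most $s$ pixels of $S(g)$ are within this distance of $p$, and $D=L$.

Now let $d\ge2$, so that $\ln n\le2\ln L$. The set $\{|P|<2\omega\}$ has at most $d$ components, and on the event in (c) it contains more than $s/(2\omega)$ integers of $[1,n]$. It therefore contains an interval $[x_0,x_0+\ell]$, where $\ell=s/(8\omega d)$ and $x_0\in\ell\mathbb Z\cap[0,n]$.

Expand at $x_0$. By the equivalence of norms on polynomials of degree at most $d$, we have $|P_k|\le C\ell^{-k}$ for all $k$. Given the other coefficients, the condition $|P(x_p)|<2\omega$ also confines $P_1$ to an interval of length $4\omega/|x_p-x_0|$. The probability in (c) is thus at most
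$$C\prod_{k=0}^d\frac{n^{k-1}}{\ell^k}\ \sum_{x_0}\min\Bigl(1,\frac\ell{|x_p-x_0|}\Bigr)\le\frac{C\ln n}{nD}\Bigl(\frac L\ell\Bigr)^{d(d+1)/2},$$
which proves (c).

Finally, sum (c) over the $2\omega n$ pixels of $S(g)$. The probability in (d) is then at most $2\omega n\theta q/s\le q$. □

**Proof of Lemma 4** Let $(g_a)_{a\in I}$ be at most $k$ pairwise unrelated curves. The likelihood ratio of the image $\lambda\sum_av_{g_a}$ against the zero image is
$$\prod_{a\in I}\Lambda_i(g_a)\cdot\exp\Bigl(-\lambda^2\sum_{l\le i}\sum_{a<a'}v_{g_a}(p_l)v_{g_{a'}}(p_l)\Bigr).$$
It is a martingale under $\mathbb P_0$. Between $\sigma$ and $\sigma'$, the double sum increases by at most $s'k^2/2$. Since $W_{\sigma'}\le W_\sigma\Lambda_{\sigma'}/\Lambda_\sigma$, optional stopping gives
$$\mathbb E_0\Bigl[\prod_{a\in I}W_{\sigma'}(g_a)\Bigm|\mathcal F_\sigma\Bigr]\le e^{\lambda^2s'k^2/2}\prod_{a\in I}W_\sigma(g_a). \tag{9}$$

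For arbitrary $g_1,\dots,g_k$, let $I$ be the set of indices $a$ such that $g_a$ is unrelated to all of $g_1,\dots,g_{a-1}$. Apply (9) to $I$ and bound the other factors by $B$. This yields
$$\mathbb E_0[Z_{\sigma'}^k\mid\mathcal F_\sigma]\le e^{\lambda^2s'k^2/2}\int\prod_{a=1}^k\bigl(W_\sigma(g_a)+B\,1_{a\notin I}\bigr)\,d\nu(g_1)\cdots d\nu(g_k).$$
The $a$th factor depends only on $g_1,\dots,g_a$, and its integral over $g_a$ is at most $Z_\sigma+kq'B$. Integrating in the order $g_k,\dots,g_1$ completes the proof. □

**Proof of Lemma 5** Call a pixel $p$ *bad* if $Z_i(p)>1+\epsilon$ for some $i\le T$, and let $V$ be the number of bad pixels. No pixel is read twice, so
$$\sum_{i=1}^TZ_{i-1}(p_i)\le(1+\epsilon)T+BV.$$
It suffices to show that $\mathbb E_0V=o(T/B)$. When $L$ grows slowly, a union bound over all $n^2$ pixels is too crude. We instead divide time according to how close the algorithm has come to $p$.

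Fix $p$. For $j\ge1$, let $\sigma_j$ be the number of reads made before the first read within distance $L^{2j}$ of $p$, with $\sigma_j=T$ if there is no such read. These are stopping times, because $p_{i+1}$ is $\mathcal F_i$-measurable. Put $\sigma_0=T$, and let $J$ be the least $j\ge1$ with $L^{2j}\ge n$. Then
$$0=\sigma_J\le\dots\le\sigma_1\le\sigma_0=T .$$
Note that $J\ge2$ only if $d=1$.

For $0\le j<J$, we apply Lemma 4 between $\sigma_{j+1}$ and any stopping time $\sigma'\in[\sigma_{j+1},\sigma_j]$. We take $d\nu=\theta^{-1}1_{p\in S(g)}\,d\pi$ and $k=k_j=\lceil4^j\ln^2L\rceil$. The relation depends on $j$.

- For $j=0$, two curves are related if their tubes share more than $s$ pixels. By Lemma 3(c), we may take $s'=s$ and $q'=q$. Then $\lambda^2sk_0^2=O(1/\ln L)$ and $k_0qB\le(\ln L)^CD^{-2\epsilon}\to0$.
- For $j\ge1$, two curves are related if their tubes share a pixel at distance more than $L^{2j}$ from $p$. All the reads concerned are that far from $p$, so we may take $s'=0$. By Lemma 3(b), we may take $q'=CL^{-2j}$. Here $B\le D=L$.

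In both cases, for large $n$ and uniformly in $j$,
$$e^{\lambda^2s'k_j^2/2}\le2,\qquad k_jq'B\le\epsilon2^{-j-2}.$$

Put $z_j=1+\epsilon2^{-j}$. Let $F_j(p)$ be the event that $Z_{\sigma_{j+1}}(p)\le z_{j+1}$, while $Z_i(p)>z_j$ for some $i\in(\sigma_{j+1},\sigma_j]$. Since $Z_0(p)\le z_J$ and $z_0=1+\epsilon$, a pixel can be bad only if some $F_j(p)$ occurs.

Take $\sigma'$ to be the first $i\in(\sigma_{j+1},\sigma_j]$ with $Z_i(p)>z_j$, or $\sigma_j$ if there is none. The event $F_j(p)$ requires $\sigma_{j+1}<T$. Lemma 4 and Markov's inequality give
$$\mathbb P_0(F_j(p)\mid\mathcal F_{\sigma_{j+1}})\le2\Bigl(\frac{z_{j+1}+\epsilon2^{-j-2}}{z_j}\Bigr)^{k_j}1_{\sigma_{j+1}<T}\le2e^{-\epsilon2^{j-3}\ln^2L}\,1_{\sigma_{j+1}<T}.$$

If $\sigma_{j+1}<T$, then $p$ is within distance $L^{2j+2}$ of one of the $T$ reads. On any run, at most $9TL^{4j+4}$ pixels have this property. Therefore
$$\mathbb E_0V\le18\,T\sum_{j\ge0}L^{4j+4}e^{-\epsilon2^{j-3}\ln^2L}\le18\,T\sum_{j\ge0}e^{-2^j(\epsilon\ln^2L/8-4\ln L)}=o(TL^{-r}).$$
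Since $B\le L^r$, the lemma follows. □

**Proof of Proposition 3** Write $\zeta=\zeta(G)$. If $\zeta>T$, then $N_T(G)<\bar N\le2\omega L/t$. It is thus enough to bound the probabilities of the following three events.

*An alarm with $\zeta>T$.* Apply Lemma 4 with $\nu=\pi$, $\sigma=0$, $\sigma'=T$ and $k=2$, two curves being related if their tubes share more than $s$ pixels. By Lemma 3(d),
$$\mathbb E_0\Bigl(\int W_T\,d\pi\Bigr)^2\le e^{2\lambda^2s}(1+2qB)^2=1+o(1).$$
By (8) and the Cauchy–Schwarz inequality, the event has probability $O(\sqrt\alpha)=o(1)$.

*Stopping with $\Lambda_\zeta>B$.* Under $\mathbb P_g$, the process
$$X_i=\sum_{l\le i}v_g(p_l)\bigl(Y_l-\lambda v_g(p_l)\bigr) \tag{10}$$
is a martingale. Stopped at the $\bar N$th hit, it has variance at most $\bar N$. Moreover,
$$\ln\Lambda_i=\lambda X_i+\lambda^2N_i/2,\qquad\lambda^2\bar N/2=(1-3\epsilon+o(1))\ln D.$$
The event therefore forces $\lambda X_\zeta\ge(\epsilon-o(1))\ln D$. By Doob's inequality, it has probability $O(1/\ln D)$.

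*Stopping with $N_\zeta=\bar N$.* By (8), the expected number of hits up to time $\min(\zeta,T)$ is
$$\sum_{i=1}^T\bar{\mathbb P}\bigl(p_i\in S(G),\ \zeta>i-1\bigr)=\theta\sum_{i=1}^T\mathbb E_0Z_{i-1}(p_i).$$
By Lemma 5 and Markov's inequality, the event has probability at most
$$(1+\epsilon+o(1))\frac{T\theta}{\bar N}\le\frac{(1+\epsilon)t}{(1-2\epsilon)(1-3\epsilon)}+o(1).\qquad\square$$

**Proof of Theorem 1** The upper bounds on $\beta_n$ follow from Proposition 1. For $t\le1$, let $\gamma\uparrow t$, with $c\in(1/t,1/\gamma)$ and $\eta<E(ct)$. For $t>1$, take $\gamma=1$ and let $c\uparrow1$ and $\eta\downarrow0$.

The lower bound in (i) is trivial for $t=1$. For $t<1$ it follows from Proposition 3 as $\epsilon\to0$.

Now let $t>1$. Consider an algorithm with budget $nL$, false alarm probability at most $\alpha$, and miss probability $\beta$. We bound $\beta$ in two ways.

*First bound.* Fix $t'\in(0,1)$. Let $\lambda'$ and $\mathbb P_g'$ correspond to $t'$ in place of $t$, and put $N'=2\omega L/t'$. By Proposition 3 with $\epsilon$ small, there are a constant $\delta>0$ and a curve $g$ such that the event
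$$\Omega=\{\text{no alarm},\ N_T(g)\le N'\}$$
satisfies $\mathbb P_g'(\Omega)\ge2\delta$.

Define $X_i$ by (10) with $\lambda'$ in place of $\lambda$. On $\Omega$, the variable $X_T$ agrees with the martingale stopped at hit $\lfloor N'\rfloor$. By Chebyshev's inequality, $\Omega\cap\{|X_T|\le\sqrt{N'/\delta}\}$ has $\mathbb P_g'$-probability at least $\delta$.

With $\Delta=\lambda-\lambda'$, we have $d\mathbb P_g/d\mathbb P_g'=\exp(\Delta X_T-\Delta^2N_T/2)$ on $\mathcal F_T$. Hence
$$\beta\ge\delta\exp\Bigl(-\Delta\sqrt{N'/\delta}-\frac{\Delta^2N'}2\Bigr)=D^{-(\sqrt t-\sqrt{t'})^2/t'-o(1)}.$$
Letting $t'\uparrow1$ gives $\beta\ge D^{-(\sqrt t-1)^2-o(1)}$.

*Second bound.* Fix a row $y_0\in\{\omega+1,\dots,n-\omega-1\}$ and draw independent uniform signs $\chi_1,\dots,\chi_n$. Define the image $u$ as follows:

- $u=\lambda$ on rows $y_0+1,\dots,y_0+\omega-1$;
- $u=-\lambda$ on rows $y_0-\omega+1,\dots,y_0-1$;
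- $u(x,y_0\pm\omega)=\lambda\chi_x$ and $u(x,y_0)=-\lambda\chi_x$;
- $u=0$ elsewhere.

Let $g$ be $y_0$ plus a small positive multiple of a polynomial that interpolates the signs. If the multiple is small enough, then $g\in\mathcal R$, and $\lfloor g(x)\rfloor$ equals $y_0$ when $\chi_x=1$ and $y_0-1$ when $\chi_x=-1$. So $u$ has an edge of contrast $\mu$ along $g$.

Let $\mathcal K(y_0)$ be the Kullback–Leibler divergence of the law of the transcript under $\mathbb P_0$ from its law under this random image. It can only increase if we reveal all three pixels $(x,y_0)$, $(x,y_0\pm\omega)$ whenever one of them is read. Under both laws, these triples and the remaining pixels are independent.

Each pixel in the $2\omega-2$ rows of value $\pm\lambda$ contributes $\lambda^2/2$. A triple has mean $\pm z$ with $\|z\|^2=3\lambda^2$. Since $\ln\cosh a\ge a^2/2-a^4/12$, it contributes
$$\mathbb E\bigl[\|z\|^2/2-\ln\cosh\langle z,\xi\rangle\bigr]\le\|z\|^4/4=9\lambda^4/4 .$$
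Apply the chain rule and average over $y_0$. As $\lambda\to0$, some row satisfies
$$\mathcal K(y_0)\le\frac{nL}{n-2\omega-1}\Bigl((\omega-1)\lambda^2+\frac{27}4\lambda^4\Bigr)=\Bigl(1-\frac1\omega+o(1)\Bigr)t\ln D.$$
The data processing inequality, applied to the event of no alarm, gives $\mathcal K(y_0)\ge(1-\alpha)\ln(1/\beta)-\ln2$. Hence $\beta\ge D^{-(1-1/\omega)t-o(1)}$. The two bounds together prove (ii). □

**Proof of Theorem 2** For the lower bound we may assume $t<1$. We repeat the proof of Proposition 3, with $nD$ in place of $D$ in the definitions of $\lambda$ and $B$. The second event again has probability $o(1)$. The pixels are now independent of $G$, so by Lemma 3(a) the third event has probability at most $T\theta/\bar N$.

For the first event, condition on the seed, and let $\mathcal Q$ be the set of pixels read. For two curves put $N_{12}=|S(g)\cap S(g')\cap\mathcal Q|$. Then
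$$\mathbb E_0\bigl[W_T(g)W_T(g')\bigr]\le\min\bigl(e^{\lambda^2N_{12}},B\bigr).$$
Let $g$ and $g'$ be independent with law $\pi$, and sum Lemma 3(a) and (c) over $p\in\mathcal Q$. This shows that $N_{12}\ge1$ has probability at most $T\theta^2=O(L/n)$, and that $N_{12}>s$ has probability at most $T\theta^2q/s$. Since $\lambda^2s=o(\ln n)$,
$$\mathbb E_0\Bigl(\int W_T\,d\pi\Bigr)^2\le1+O(L/n)\,n^{o(1)}+(nD)^{1-2\epsilon}\frac{(\ln L)^C}{nD}=1+o(1).$$
So the first event has probability $o(1)$. Letting $\epsilon\to0$ gives the lower bound.

For the upper bound, choose $c$ and $\gamma$ as in (6) and run only Steps 0 and 1 of Algorithm 1. Use the threshold $\sqrt{2(1+\epsilon)\ln n}$ for resonant candidates and $\sqrt{2(1+\epsilon)\ln(nD)}$ for the others. Raise an alarm if any candidate is retained. This algorithm is non-adaptive and respects the budget. By Lemma 2, its false alarm probability is $O(n^{-\epsilon})$.

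By Lemma 1, the response of $P_mg$ has squared mean at least $2(1-6\epsilon)(ct-o(1))\ln(nD)$ if this candidate is non-resonant. If it is resonant, the squared mean is at least
$$2(1-1/\omega)(ct-o(1))\ln(nD)\ge2(ct-o(1))\ln n,$$
where we used $D\ge n^{1/(\omega-1)}$. For small $\epsilon$, the miss probability is therefore at most $1-\gamma+o(1)$. A diagonal sequence with $\gamma\uparrow\min(t,1)$ attains the bound. □

## References

1. Arias-Castro, E., Candès, E.J., Durand, A.: Detection of an anomalous cluster in a network. Ann. Stat. **39**(1), 278–304 (2011)
2. Arias-Castro, E., Efros, B., Levi, O.: Networks of polynomial pieces with application to the analysis of point clouds and images. J. Approx. Theory **162**(1), 94–130 (2010)
3. Blostein, S.D., Huang, T.S.: Detecting small, moving objects in image sequences using sequential hypothesis testing. IEEE Trans. Signal Process. **39**(7), 1611–1629 (1991)
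4. Brandt, A., Dym, J.: Fast calculation of multiple line integrals. SIAM J. Sci. Comput. **20**(4), 1417–1429 (1999)
5. Butucea, C., Ingster, Y.I.: Detection of a sparse submatrix of a high-dimensional noisy matrix. Bernoulli **19**(5B), 2652–2688 (2013)
6. Castro, R.M.: Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli **20**(4), 2217–2246 (2014)
7. Green, B., Tao, T.: The quantitative behaviour of polynomial orbits on nilmanifolds. Ann. Math. **175**(2), 465–540 (2012)
8. Haupt, J., Castro, R., Nowak, R.: Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inform. Theory **57**(9), 6222–6235 (2011)
9. Horev, I., Nadler, B., Arias-Castro, E., Galun, M., Basri, R.: Detection of long edges on a computational budget: a sublinear approach. SIAM J. Imaging Sci. **8**(1), 458–483 (2015)
10. Huleihel, W., Mazumdar, A., Pal, S.: Random subgraph detection using queries. arXiv:2110.00744
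11. Ofir, N., Galun, M., Alpert, S., Brandt, A., Nadler, B., Basri, R.: On detection of faint edges in noisy images. arXiv:1706.07717
12. Rácz, M.Z., Schiffer, B.: Finding a planted clique by adaptive probing. ALEA Lat. Am. J. Probab. Math. Stat. **17**, 775–790 (2020)
13. Tánczos, E., Castro, R.M.: Adaptive sensing for estimation of structured sparse signals. arXiv:1311.7118
14. Wang, Y.-Q., Trouvé, A., Amit, Y., Nadler, B.: Detecting curved edges in noisy images in sublinear time. J. Math. Imaging Vis. (2016). doi:10.1007/s10851-016-0689-x
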